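\documentclass[a4paper, 12pt]{article}

\usepackage[margin = 2.4cm]{geometry}
\usepackage{amsmath, amsthm, amssymb, cite}
\usepackage[title]{appendix}
\usepackage[colorlinks = true, linkcolor = blue, citecolor = blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\md}{\mathrm{m}}
\newcommand{\lo}{\ell}

\title{Limits of static delay-based load balancing\\under heterogeneous setup times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
We study the fluid load balancing model of Paganini and Goldsztajn, where a task undergoes a setup that depends on its type and on the chosen server pool. Their myopic policy is a static rule: its routing fractions are a function of the task's setup times and the current queueing delays. We ask how close any such rule can come to the optimal mean latency, in the worst case over instances and initial states, when mean setups last between $1$ and $T$ service times. The number of pools is fixed, capacities lie in a fixed and sufficiently wide range, and setups are deterministic or follow a law such as Erlang with at least two stages. We prove that every static rule loses a factor $\Omega(T^{1/3})$, and that every static rule whose queues always converge loses $\Omega(T^{1/2})$. We attain the second order for any number of pools, and the first for two pools with utilization bounded away from one. In the latter setting, rules that oscillate are thus polynomially better than all rules that converge. The lower bounds do not cover exponential setups.

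\vspace{\baselineskip}
\noindent\textit{Key words:} load balancing, heterogeneous delays, fluid models, lower bounds, oscillations.
\end{abstract}

\section{Introduction}\label{sec.intro}

In a cloud service with several server pools, a task often has to cross a network or fetch data before it can run. This \emph{setup} affects load balancing in two ways. It is a cost, which the dispatcher would like to keep small. It is also a lag, because a routing decision shows up in the queues only after the setup ends.

Paganini and Goldsztajn \cite{pg} propose two policies for a fluid model of this problem. The \emph{myopic} policy favors the pool with the least sum of setup time and queueing delay. If the lag is neglected, it converges to an allocation of nearly minimal setup cost, although tasks must wait at saturated pools. The authors trace this waiting to the use of queueing delay as the congestion signal, and warn that the lag may cause oscillations. Their \emph{proximal} policy removes the waiting when setups are exponential, but it has to track setup queues and maintain virtual queues.

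We ask how much can be gained without this additional state. Call a rule \emph{static} if its routing fractions are a function of the two inputs of the myopic policy: the setup times of the task and the current queueing delays. The function need not be monotone or symmetric, and it may be arbitrarily steep. The \emph{ratio} of a rule is its long-run mean latency divided by that of the optimal allocation, in the worst case over instances and initial states.

If the lag is neglected, static rules have ratios arbitrarily close to one (Proposition~\ref{prop.nolag}), so the signal alone is not the obstacle. With the lag, the answer is different. Let the mean setup times lie in $[1,T]$, in units of the service time. Fix the number of pools and a sufficiently wide range of capacities, and suppose that setups are deterministic or, more generally, satisfy Assumption~\ref{ass.law} below.
\begin{itemize}
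\item Among static rules whose queues always converge, the best ratio is $\Theta(T^{1/2})$ (Theorems~\ref{teo.lower} and~\ref{teo.quadratic}). For comparison, the myopic policy has ratio $\Omega(T/\log T)$.
\item Without the convergence requirement, every static rule still has ratio $\Omega(T^{1/3})$. This order is attained for two pools with utilization bounded away from one (Theorems~\ref{teo.lower} and~\ref{teo.threshold}).
\item For deterministic setups, $\Omega(T^{1/2})$ holds for every single capacity vector, even if the rule is designed for it, provided that the rule is piecewise smooth and its equilibria are stable (Theorem~\ref{teo.known}).
\end{itemize}

It is well known that delayed feedback can make queues oscillate \cite{fendick,mitzenmacher}. For logit routing, stability thresholds are given in \cite{pender} for a constant information delay and in \cite{abe} for an Erlang lag after dispatch. These works analyze particular rules. The closest results that we know for whole classes of rules are the following.
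\begin{itemize}
\item In congestion control, Zhu et al.\ \cite{zhu} show that a purely delay-based protocol cannot guarantee both fairness and a prescribed steady-state delay. Arun, Alizadeh and Balakrishnan \cite{arun} show that efficient delay-convergent protocols can starve flows under jitter; the idea that convergence can itself be a liability appears there. Our bounds concern total latency, involve no measurement noise, and quantify the loss due to convergence.
\item Gamarnik, Tsitsiklis and Zubeldia \cite{gtz} bound the queueing delay of symmetric dispatchers with little memory and few messages. Their obstruction is stochastic. Ours arises in a fluid model where every queueing delay is observed instantly.
\end{itemize}
Gradient-based dispatchers \cite{bmw,dlb} have guarantees under deterministic latencies in a related model. They store their routing probabilities, so they are not static.

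Section~\ref{sec.model} defines the model and Section~\ref{sec.lower} contains the lower bounds. The matching rules are constructed in Sections~\ref{sec.quadratic} and~\ref{sec.threshold}, and Section~\ref{sec.concl} concludes. The longer proofs are in the appendices.

\section{Fluid model with static rules}\label{sec.model}

There are $n\geq 2$ pools of unit-rate servers, with capacities $c_j\in[1,\kappa]$; since the model is fluid, the unit of capacity is arbitrary. There are finitely many task types. Type $i$ arrives at rate $r_i>0$ and has mean setup times $\tau^i=(\tau_{ij})_j\in[1,T]^n$. An \emph{instance} is a choice of these data with
\[
R:=\sum_i r_i<\sum_j c_j .
\]
Its \emph{utilization} is $R/\sum_j c_j$.

A setup of type $i$ at pool $j$ is distributed as $\tau_{ij}\xi$, where $\xi>0$ is a random variable of mean one. If $x_{ij}(t)$ is the rate at which type $i$ is dispatched to pool $j$, then the number of tasks at the pool satisfies
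\begin{equation}\label{eq.queue}
\dot q_j(t)=\sum_i \E\, x_{ij}(t-\tau_{ij}\xi)-\min(q_j(t),c_j).
\end{equation}
The case $\xi\equiv1$ is the delay equation in \cite[Remark 1]{pg}, and exponential $\xi$ gives the model in \cite[Section 4]{pg}. The queueing delay and the population in setup are
\[
\mu_j=\left[\frac{q_j}{c_j}-1\right]^+,\qquad
z_{ij}(t)=\E\int_{t-\tau_{ij}\xi}^t x_{ij}(t')\,dt'\leq r_i\tau_{ij}.
\]

A \emph{static rule} is a map $\delta(\tau,\mu)$ with values in the unit simplex, applied as
\begin{equation}\label{eq.rule}
x_{ij}(t)=r_i\,\delta_j(\tau^i,\mu(t)),\qquad t\geq0.
\end{equation}
It may be designed with knowledge of $n$, $\kappa$, $T$ and the law of $\xi$. We require it to be locally Lipschitz in $\mu$, with no bound on the constant, so that solutions exist and are unique. An initial state consists of $q(0)\geq0$ and measurable past rates $x_{ij}(t)\in[0,r_i]$ for $t<0$. In the \emph{empty} state all of these are zero.

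The cost of a trajectory is the long-run number of tasks in the system,
\[
J=\limsup_{t\to\infty}\frac1t\int_0^t\Big(\sum_j q_j+\sum_{i,j}\tau_{ij}x_{ij}\Big)dt',
\]
which is $R$ times the mean latency by Little's law. At an equilibrium,
\begin{equation}\label{eq.eqcost}
J=R+\sum_j c_j\mu_j+\sum_{i,j}\tau_{ij}x_{ij}.
\end{equation}
The benchmark is $J^*=R+\min\sum_{i,j}\tau_{ij}x_{ij}$, where the minimum is subject to
\begin{equation}\label{eq.constraints}
x_{ij}\geq0,\qquad \sum_j x_{ij}=r_i,\qquad \sum_i x_{ij}\leq c_j .
\end{equation}

The \emph{ratio} of a rule is the supremum of $J/J^*$ over instances and initial states. It is at least one, as is seen from a single type of rate one with all setup times equal. A rule is \emph{convergent} if $q(t)$ has a finite limit for every instance and initial state. An equilibrium is \emph{stable} if $q(t)$ stays arbitrarily close to it whenever $q(0)$ and the past rates are uniformly close enough to their equilibrium values.

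The letter $C$ denotes positive constants that depend at most on $n$, $\kappa$, the law of $\xi$ and the margin $\eta$ of Section~\ref{sec.threshold}. They never depend on $T$, the types or the rule, and we do not optimize them.

We first consider the lag-free model of \cite[Section 3]{pg}, in which $x_{ij}(t)$ replaces the expectation in \eqref{eq.queue}. Take
\begin{equation}\label{eq.softmin}
\delta_j(\tau,\mu)\ \propto\ e^{-(\tau_j+g\mu_j)/\epsilon},\qquad g,\epsilon>0;
\end{equation}
the myopic policy is the case $g=1$.

\begin{proposition}\label{prop.nolag}
In the lag-free model, rule \eqref{eq.softmin} is convergent and has ratio at most $1+\epsilon\log n+(T+\epsilon\log\kappa)/g$.
\end{proposition}

\begin{proof}
For $g=1$, Theorems 2 and 4 of \cite{pg} state that all trajectories converge to an equilibrium whose rates minimize $\sum\tau_{ij}x_{ij}+\epsilon\sum x_{ij}\log(x_{ij}/r_i)$ subject to \eqref{eq.constraints}. Applying them to $\tau/g$ and $\epsilon/g$ gives the same statement for every $g$. The setup cost therefore exceeds its minimum by at most $\epsilon R\log n$.

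Some pool $k$ has spare capacity, and so $\mu_k=0$. If $\mu_j>0$, then $c_j=\sum_i x_{ij}\leq c_k e^{(T-g\mu_j)/\epsilon}$, whence $g\mu_j\leq T+\epsilon\log\kappa$. Now use \eqref{eq.eqcost}, $\sum_jc_j\mu_j\leq R\max_j\mu_j$ and $R\leq J^*$.
\end{proof}

\section{Lower bounds based on forced oscillations}\label{sec.lower}

We return to \eqref{eq.queue}, and assume that very short and very long setups are rare.

\begin{assumption}\label{ass.law}
All moments of $\xi$ are finite, and $\PP(\xi\leq\sigma)=O(\sigma^{1+\zeta})$ as $\sigma\to0$, for some $\zeta>0$.
\end{assumption}

This holds for deterministic, lognormal and positively shifted exponential setups, and for Erlang setups with two or more stages. It fails for exponential setups.

\begin{theorem}\label{teo.lower}
Let $n\geq2$ and let Assumption~\ref{ass.law} hold. There is $\kappa_0$, depending only on $n$ and the law of $\xi$, such that for $\kappa\geq\kappa_0$ and all $T\geq1$:
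\begin{itemize}
\item[(a)] every static rule has ratio at least $T^{1/3}/C$;
\item[(b)] every convergent static rule has ratio at least $T^{1/2}/C$.
\end{itemize}
Both statements remain true if only instances with at most two types and utilization at most $1/2$ are allowed.
\end{theorem}

The proof has two parts. First, a rule of ratio $\rho$ must send most tasks away from a pool whose delay exceeds $2\rho$, unless their alternative costs of order $T/\rho$ or more. Second, this reaction is too abrupt for tasks whose setup is a large multiple of $\rho$. Such tasks make the queue oscillate, and each oscillation pushes other tasks to an expensive pool.

\subsection{Constraints imposed by equilibria}

Single out one pool and number it $1$. A type is denoted by $(a,b)$ if its setup time is $a$ at pool $1$ and $b$ at all other pools. Let $p_{a,b}(u)$ be the fraction of this type sent to pool $1$ when $\mu=(u,0,\dots,0)$, and let
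\[
\alpha(u):=1-p_{1,T}(u).
\]

\begin{lemma}\label{lem.test}
Fix the capacities and a static rule whose equilibria satisfy $J\leq\rho J^*$. Let $a,b\in[1,T]$.
\begin{itemize}
\item[(i)] We have $(1-p_{a,b}(0))\,b\leq\rho(1+a)$.
\item[(ii)] Let $u\geq0$, $p=p_{a,b}(u)>0$ and $\alpha=\alpha(u)$. If $c_1\alpha/p<\min_{j\geq2}c_j$, then
\begin{equation}\label{eq.test}
u+\alpha T\leq\rho\left(2+\frac{(1+b)\alpha}{p}\right).
\end{equation}
\end{itemize}
Each part uses the hypothesis for just one instance with at most two types. Its total rate is $1$ in (i) and $c_1(1+\alpha/p)$ in (ii).
\end{lemma}

\begin{proof}
For (i), take type $(a,b)$ alone at rate one. There is an equilibrium with $\mu=0$. Its cost is at least $(1-p_{a,b}(0))b$, whereas $J^*\leq1+a$.

For (ii), take type $(1,T)$ at rate $c_1$ and type $(a,b)$ at rate $c_1\alpha/p$, omitting the latter if $\alpha=0$. At $\mu=(u,0,\dots,0)$, pool $1$ receives $c_1(1-\alpha)+c_1\alpha=c_1$. The other pools receive $c_1\alpha/p$ in total, which saturates none of them. So these delays define an equilibrium, and $J\geq c_1(u+\alpha T)$ by \eqref{eq.eqcost}. Sending the first type to pool $1$ and the second to pool $2$ shows that $J^*\leq c_1(2+(1+b)\alpha/p)$.
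\end{proof}

\begin{remark}
The myopic policy has ratio $\Omega(T/\log T)$ for every choice of $\epsilon$. Let $T$ be large and $\epsilon_1=T/(4\log T)$. If $\epsilon\geq\epsilon_1$, then $1-p_{1,1+\epsilon_1}(0)\geq1/(1+e)$, and (i) applies. Otherwise $\alpha(T/2)\leq n/T$. Type $(1,T)$ alone, at rate $c_1/(1-\alpha(T/2))$, then has $J^*\leq C$ and an equilibrium with $\mu_1=T/2$.
\end{remark}

\subsection{Persistent oscillations}

Choose $\sigma\in(0,1]$ and $r\geq1$ such that
\begin{equation}\label{eq.constants}
M:=\frac{r\sigma}{4n}\geq7,\qquad r\,\PP(\xi\leq\sigma)\leq\frac14,\qquad r\,\PP(\xi>M-4)\leq\frac18 .
\end{equation}
Under Assumption~\ref{ass.law}, we may take $r=\sigma^{-1-\zeta/2}$ with $\sigma$ small. Indeed, $M\to\infty$ as $\sigma\to0$, and $r$ grows only polynomially in $M$.

\begin{lemma}\label{lem.osc}
Let $c_1=1$, $U\geq1$ and $s\geq8U/\sigma$. Suppose that a type of rate $r$ has setup time $s$ at pool $1$, and that for $t\geq0$ the fraction $p(t)$ of it sent there satisfies
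\[
p(t)\geq\frac1n\ \text{ if }\mu_1(t)=0,\qquad p(t)\leq\frac1{8r}\ \text{ if }\mu_1(t)\geq U .
\]
Suppose that the other types have total rate at most $1/4$, and that the system starts empty. Then there are times $0=t_0<t_1<\cdots$, tending to infinity, such that on each $[t_k,t_{k+1}]$ the delay $\mu_1$ vanishes somewhere, and is at least $U$ for at least half of the time.
\end{lemma}

\begin{proof}
Set $p(t)=0$ for $t<0$. We construct the times inductively so that
\begin{equation}\label{eq.reset}
\mu_1(t_k)\leq U,\qquad p\leq\frac1{8r}\ \text{ on }[t_k-(M-4)s,\,t_k).
\end{equation}
This holds for $t_0=0$.

For $t\in[t_k,t_k+\sigma s]$, split the inflow $r\,\E\,p(t-s\xi)$ according to the dispatch time. By \eqref{eq.constants} and \eqref{eq.reset}, dispatches from $t_k$ onward contribute at most $1/4$, those in the preceding $(M-4)s$ time units at most $1/8$, and older ones at most $1/8$. The total inflow to pool $1$ is thus at most $3/4$. Hence $\mu_1$ decreases at rate at least $1/4$ while it is positive. Since $4U\leq\sigma s/2$, it vanishes on $[t_k+\sigma s/2,\,t_k+\sigma s]$.

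During this interval, at least $r\sigma s/(2n)=2Ms$ tasks are dispatched to pool $1$. Markov's inequality gives $\PP(\xi\leq2)\geq1/2$, so at least $Ms$ of them arrive by time $t_k+3s$. The pool serves at rate at most one, and therefore
\[
q_1(t)\geq Ms-(t-t_k)\geq s>U+1\qquad\text{for }t\in[t_k+3s,\,t_k+(M-1)s].
\]

Let $t_{k+1}$ be the first time after $t_k+3s$ at which $\mu_1=U$. It is finite: otherwise the inflow after $t_k+(M-1)s$ would be at most $1/8+1/8+1/4$, and the queue would drain. We have $\mu_1\geq U$ on $[t_k+3s,t_{k+1}]$, an interval of length at least $(M-4)s\geq3s$. This proves the claim for $[t_k,t_{k+1}]$, and also \eqref{eq.reset} at $t_{k+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo.lower}]
Let $\kappa_0=2+16r$. Consider a rule with finite ratio $\rho\geq1$ on the instances with at most two types and utilization at most $1/2$. Set $U=3\rho$ and $s=24\rho/\sigma$, so that $1+s\leq25\rho/\sigma$. If $\rho(1+s)>T/(8r)$, then $\rho^2>\sigma T/(200r)$ and both claims hold. So assume that
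\begin{equation}\label{eq.small}
\rho(1+s)\leq\frac{T}{8r};
\end{equation}
in particular, $s\leq T$.

At $\mu=0$, the rule sends a fraction at least $1/n$ of the type with setup vector $(s,\dots,s)$ to some pool. Number this pool $1$, give it capacity $1$, and give all other pools capacity $\kappa$. We claim that, for all $a,b\in[1,T]$,
\begin{equation}\label{eq.repel}
p_{a,b}(u)\leq\max\left\{\frac1{8r},\ \frac{\rho(1+b)}{T}\right\}\qquad\text{whenever }u>2\rho .
\end{equation}
Suppose that $p=p_{a,b}(u)$ exceeds both terms. Then $1+\alpha/p\leq1+8r\leq\kappa/2$, so Lemma~\ref{lem.test}(ii) applies with an instance of utilization at most $1/2$. Since $\rho(1+b)/p<T$, it gives $u+\alpha T\leq2\rho+\alpha T$, a contradiction.

Now take type $(s,s)$ at rate $r$ and type $(1,b)$ at rate $1/4$, where $b=T/(4\rho)\in[1,T]$. Start from the empty state. As $r+1/4\leq\kappa/2$, only pool $1$ can ever have a positive delay. By \eqref{eq.small} and \eqref{eq.repel},
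\[
p_{s,s}(u)\leq\frac1{8r}\quad\text{and}\quad p_{1,b}(u)\leq\frac12\qquad\text{for }u\geq U .
\]
Lemma~\ref{lem.osc} applies, so $q_1$ does not converge. Thus \eqref{eq.small} is impossible for a convergent rule, which proves (b).

During at least half of each interval $[t_k,t_{k+1}]$, at least half of the second type incurs the setup time $b$. Sending the first type to pool $2$ and the second to pool $1$ bounds $J^*$. We obtain
\begin{equation}\label{eq.final}
J\geq\frac b{16}=\frac{T}{64\rho},\qquad J^*\leq\frac12+r(1+s)\leq\frac{50r\rho}{\sigma}.
\end{equation}
Since $J\leq\rho J^*$, it follows that $\rho^3\geq\sigma T/(3200r)$, which proves (a).
\end{proof}

\subsection{Known capacities}

The preceding proof chooses the capacities after seeing the rule. A polynomial loss remains when they are fixed in advance.

\begin{theorem}\label{teo.known}
Fix $c\in[1,\kappa]^n$, consider only instances with these capacities, and let the static rule depend on $c$.
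\begin{itemize}
\item[(a)] Let $\xi\equiv1$, with any $n\geq2$, $\kappa\geq1$ and $c$. Suppose that the rule is piecewise $C^1$ along each coordinate axis of $\mu$. If every equilibrium of every instance is stable and satisfies $J\leq\rho J^*$, then $\rho\geq T^{1/2}/C$.
\item[(b)] Let Assumption~\ref{ass.law} hold, $\kappa\geq\kappa_0$ and $c=(1,\kappa,\dots,\kappa)$. Then every static rule has ratio at least $T^{1/4}/C$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app.known}. Part (a) applies, for example, to two identical pools.

\section{Convergent balancing based on quadratic optimization}\label{sec.quadratic}

To attain the order $T^{1/2}$, we make the gain on each route inversely proportional to its lag. This principle comes from scalable congestion control \cite{pdl}. Let $K=4n^{3/2}\kappa$ and
\begin{equation}\label{eq.quadrule}
\delta_j(\tau^i,\mu)=\frac{[\lambda_i-\mu_j]^+}{K\tau_{ij}},
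\end{equation}
where $\lambda_i=\lambda_i(\mu)$ is the unique number for which the fractions add up to one. These fractions are the unique minimizer, over the unit simplex, in
\begin{equation}\label{eq.phi}
\varphi_i(\mu):=\min_{\delta}\sum_j\Big(\mu_j\delta_j+\frac K2\tau_{ij}\delta_j^2\Big).
\end{equation}
The function $\lambda_i$ is nondecreasing in $\mu$, and adding a constant to all the $\mu_j$ adds that constant to $\lambda_i$. It is therefore $1$-Lipschitz in the maximum norm, and
\begin{equation}\label{eq.lip}
|\delta_j(\tau^i,\mu)-\delta_j(\tau^i,\mu')|\leq\frac{2}{K\tau_{ij}}\,\|\mu-\mu'\|_\infty .
\end{equation}
The rule uses neither $T$ nor the law of $\xi$.

\begin{proposition}\label{prop.quadeq}
Under rule \eqref{eq.quadrule}, every instance has a unique equilibrium, and its cost satisfies $J\leq\big(1+(K+n)\sqrt T\big)J^*$.
\end{proposition}

\begin{proof}
Consider the strictly convex program
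\begin{equation}\label{eq.qp}
\min\ \frac K2\,Q(X)\ \text{ subject to \eqref{eq.constraints}},\qquad Q(X):=\sum_{i,j}\frac{\tau_{ij}x_{ij}^2}{r_i}.
\end{equation}
Since $q_j=\min(q_j,c_j)+c_j\mu_j$, a triple $(q,X,\mu)$ is an equilibrium exactly when $q_j=\sum_ix_{ij}+c_j\mu_j$, the rates follow \eqref{eq.quadrule}, and $\mu_j\geq0$ is complementary to $\sum_ix_{ij}\leq c_j$. By \eqref{eq.phi}, the last two requirements are the optimality conditions of \eqref{eq.qp}, with multipliers $\mu$. So an equilibrium exists and $X$ is unique.

Let $k$ be a pool with spare capacity under $X$. Then $\mu_k=0$. As $\lambda_i>\min_j\mu_j=0$, we get
\begin{equation}\label{eq.lambda}
\lambda_i=K\tau_{ik}x_{ik}/r_i .
\end{equation}
This determines $\mu_j=\lambda_i-K\tau_{ij}x_{ij}/r_i$ whenever $x_{ij}>0$, while $\mu_j=0$ at unused pools. Hence the equilibrium is unique.

Because $x_{ij}^2/r_i\leq x_{ij}$ on the feasible set, comparison with the allocation that defines $J^*$ gives $Q(X)\leq J^*$. By \eqref{eq.lambda}, $\sum_ir_i\lambda_i^2\leq K^2TQ(X)$. The Cauchy--Schwarz inequality and $R\leq J^*$ then yield
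\[
\Lambda:=\sum_ir_i\lambda_i\leq K\sqrt{RTJ^*}\leq K\sqrt T\,J^* .
\]
Finally, \eqref{eq.quadrule} implies $\sum_jc_j\mu_j=\sum_{i,j}x_{ij}\mu_j\leq\Lambda$ and $\sum_{i,j}\tau_{ij}x_{ij}\leq n\Lambda/K$. Substitute these bounds in \eqref{eq.eqcost}.
\end{proof}

\begin{theorem}\label{teo.quadratic}
For all $n\geq2$, $\kappa\geq1$ and every law of $\xi$, the equilibrium of rule \eqref{eq.quadrule} is stable and attracts every trajectory. In particular, the rule is convergent and has ratio at most $1+(K+n)\sqrt T$.
\end{theorem}

The proof is in Appendix~\ref{app.conv}. The rule is piecewise linear in $\mu$, so it matches both Theorem~\ref{teo.lower}(b) and Theorem~\ref{teo.known}(a).

\section{Threshold balancing without convergence}\label{sec.threshold}

Let $n=2$ and $\theta=T^{1/3}$. The \emph{home} of a type is the pool where its setup time is smaller, with ties broken in any fixed way. Let $b$ be its setup time at the other pool. Let $d$ be the queueing delay at its home minus the delay at the other pool. With $\psi(y)=\min(1,[y]^+)$, the fraction sent away from home is
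\begin{equation}\label{eq.threshold}
\begin{cases}
\psi(d) & \text{if } b\leq\theta\quad\text{(\emph{short} types)},\\[2pt]
\psi(d-H) & \text{if } \theta<b\leq\theta^2\quad\text{(\emph{medium} types)},\\[2pt]
\psi\big((d-H)/(GT)\big) & \text{if } b>\theta^2\quad\text{(\emph{long} types)},
\end{cases}
\end{equation}
where $H=16\kappa^2\theta$ and $G=24\kappa^2$.

Short and medium types react abruptly and are allowed to oscillate. The threshold $H$ shields the other types from the oscillations of the short ones. Long types react so weakly that diverting them costs only a fraction of the peak backlog.

\begin{theorem}\label{teo.threshold}
Let $n=2$, $\kappa\geq1$ and $\eta\in(0,1)$. For every law of $\xi$, every instance of utilization at most $1-\eta$ and every initial state, rule \eqref{eq.threshold} satisfies $J\leq C\,T^{1/3}J^*$. Here $C$ depends only on $\kappa$ and $\eta$.
\end{theorem}

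The proof is in Appendix~\ref{app.threshold}.

Consider two pools under Assumption~\ref{ass.law}, with $\kappa\geq\kappa_0$ and any fixed utilization bound in $[1/2,1)$. By Theorems~\ref{teo.lower}, \ref{teo.quadratic} and~\ref{teo.threshold}, the best ratio is $\Theta(T^{1/3})$ among all static rules and $\Theta(T^{1/2})$ among convergent ones. Requiring convergence thus costs a factor $\Theta(T^{1/6})$, and for large $T$ every rule of optimal order fails to converge on some instance.

\section{Conclusion}\label{sec.concl}

We have bounded what can be gained by redesigning the myopic policy while keeping its inputs. Without the lag, its inefficiency can be made arbitrarily small. With deterministic or multistage setups and a wide enough range of capacities, a loss polynomial in the largest setup time is unavoidable. The exponent is $1/2$ for convergent rules. For two pools with a utilization margin, it drops to $1/3$ if oscillations are accepted.

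Three questions remain open. For $n\geq3$, the best ratio without convergence lies between the orders $T^{1/3}$ and $T^{1/2}$. Our lower bounds do not apply to exponential setups. They also do not apply to rules that observe the occupancy of unsaturated pools, which carries information about the total load.

\begin{appendices}

\section{Proof of Theorem~\ref{teo.known}}\label{app.known}

We use the principle of linearized instability \cite[Chapter VII]{diekmann}: an equilibrium of a $C^1$ differential equation with finitely many constant delays is unstable if its characteristic function has a zero with positive real part.

\begin{lemma}\label{lem.root}
Let $s\geq5$, and let $k_1,k_s$ be real numbers with $k_s-2k_1\geq60/(s-1)$. Then $\lambda+k_se^{-\lambda s}+k_1e^{-\lambda}$ has a zero with positive real part.
\end{lemma}

\begin{proof}
If $k_s+k_1<0$, there is a positive real zero. Otherwise $3k_s\geq k_s-2k_1$, so $k_s(s-1)\geq20$. Substitute $w=(s-1)\lambda$ and multiply by $e^{\lambda}/k_s$ to obtain
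\[
h(w)=e^{-w}+\nu+\varepsilon we^{w/(s-1)},\qquad \nu=\frac{k_1}{k_s}\leq\frac12,\qquad 0<\varepsilon=\frac1{k_s(s-1)}\leq\frac1{20}.
\]
If $\nu<-1/2$, then $h(1)<e^{-1}-1/2+e^{1/4}/20<0$, and again there is a positive real zero.

Let $|\nu|\leq1/2$, let $Y=3\pi/2$, and let $X$ be large. Follow the argument of $h$ along the polygonal path $X\to X+\mathrm{i}Y\to\mathrm{i}Y\to0$, starting from the value $0$.
\begin{itemize}
\item On the first segment the last term of $h$ dominates. As $Y/(s-1)\leq3\pi/8$, we have $\operatorname{Re}h>0$.
\item On the second, both $e^{-w}$ and $we^{w/(s-1)}$ have positive imaginary part. So the argument at $\mathrm{i}Y$ lies in $(0,\pi)$.
\item On the third, $|h(\mathrm{i}y)-e^{-\mathrm{i}y}|\leq1/2+Y/20<1$. So the argument stays within $\pi/2$ of $2\pi-y$, and it ends at $2\pi$ because $h(0)>0$.
\end{itemize}
By conjugate symmetry and the argument principle, $h$ has two zeros inside the rectangle $[0,X]\times[-Y,Y]$.
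\end{proof}

\begin{proof}[Proof of part (a)]
Set
\[
\beta=\frac1{4\kappa},\qquad p_0=\frac1{2n},\qquad \alpha_0=\frac{\beta p_0}4,\qquad s=1+3840\,n\kappa\rho .
\]
Since $\rho\geq1$, it suffices to derive a contradiction from
\begin{equation}\label{eq.Tlarge}
T>\max\{4\rho/\alpha_0,\ 2\rho(1+s)/p_0\}.
\end{equation}
Number the pools so that $p:=p_{s,s}$ satisfies $p(0)\geq1/n=2p_0$. Lemma~\ref{lem.test}(i) gives $\alpha(0)\leq2\rho/T<\alpha_0$.

Let $I$ be the largest interval containing $0$ on which $p\geq p_0$ and $\alpha\leq\alpha_0$. On $I$ we have $c_1\alpha/p<1$, so \eqref{eq.test} and \eqref{eq.Tlarge} give $u+\alpha(u)T/2\leq2\rho$. Hence $I=[0,\bar u]$ with $0<\bar u\leq2\rho$. Also $\alpha(\bar u)<\alpha_0$, and therefore $p(\bar u)=p_0$.

It follows that $\beta p+2\alpha$ drops by at least $\beta p_0-2\alpha_0=\beta p_0/2$ across $I$. So there is $u\in(0,\bar u)$, near which $p$ and $\alpha$ are $C^1$, such that
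\[
-\beta p'(u)-2\alpha'(u)\geq\frac{\beta p_0}{4\rho}.
\]
Let $\chi=1/(1-\alpha(u)+\beta p(u))\in[1/2,1]$. Take type $(1,T)$ at rate $c_1\chi$ and type $(s,s)$ at rate $c_1\chi\beta$. At $\mu=(u,0,\dots,0)$, pool $1$ receives $c_1$ and the other pools receive at most $c_1\beta\leq1/4$ in total. This is an equilibrium, and near it
\[
\dot\mu_1(t)=\chi\big[1-\alpha(\mu_1(t-1))+\beta p(\mu_1(t-s))\big]-1 .
\]
The characteristic function is that of Lemma~\ref{lem.root}, with $k_s=-\chi\beta p'(u)$ and $k_1=\chi\alpha'(u)$. Since $k_s-2k_1\geq\beta p_0/(8\rho)=60/(s-1)$, the equilibrium is unstable, a contradiction.
\end{proof}

\begin{proof}[Proof of part (b)]
Follow the proof of Theorem~\ref{teo.lower}, with type $(s,b')$ in place of $(s,s)$, where $b'=2\rho(1+s)\leq C\rho^2$. If $\rho(1+b')>T/(8r)$, then $\rho\geq T^{1/3}/C$ and we are done. Otherwise $b'\leq T$, and Lemma~\ref{lem.test}(i) gives $p_{s,b'}(0)\geq1/2\geq1/n$, without any choice of pool. Moreover, \eqref{eq.repel} gives $p_{s,b'}(u)\leq1/(8r)$ for $u\geq U$. So Lemma~\ref{lem.osc} applies, and $J\geq T/(64\rho)$ as in \eqref{eq.final}. Now $J^*\leq1/2+r(1+b')\leq C\rho^2$, whence $T\leq C\rho^4$.
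\end{proof}

\section{Proof of Theorem~\ref{teo.quadratic}}\label{app.conv}

As in \cite{pg}, the dual function serves as a Lyapunov function. The lag is treated as a small error in its gradient, in the manner of \cite{lowlapsley}. Let
\[
D(\mu)=\sum_ir_i\varphi_i(\mu)-\sum_jc_j\mu_j,\qquad
\frac{\partial D}{\partial\mu_j}=\sum_ir_i\delta_j(\tau^i,\mu)-c_j .
\]
This is the dual function of \eqref{eq.qp}. By the proof of Proposition~\ref{prop.quadeq}, its only maximizer over $\mu\geq0$ is the equilibrium delay vector $\mu^*$. Since $\varphi_i(\mu)\leq KT/2+\min_j\mu_j$ and $R<\sum_jc_j$, its superlevel sets in the orthant are compact.

Define the error $e_j(t)=\sum_i\E[x_{ij}(t-\tau_{ij}\xi)-x_{ij}(t)]$. Then \eqref{eq.queue} reads
\begin{equation}\label{eq.linear}
\dot q_j=-q_j+\sum_ix_{ij}+c_j\mu_j+e_j .
\end{equation}
The function $\mu(t)$ is Lipschitz, and $\dot\mu_j=0$ almost everywhere on $\{\mu_j=0\}$. Where $\mu_j>0$, we have $c_j\dot\mu_j=\sum_ix_{ij}-c_j+e_j$. Thus, almost everywhere,
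\begin{equation}\label{eq.Ddot}
\frac d{dt}D(\mu(t))=\sum_j(c_j\dot\mu_j-e_j)\dot\mu_j .
\end{equation}

Let $\varepsilon_0=\max_{i,j}\sup_{t<0}|x_{ij}(t)-x_{ij}(0)|$, and write $|\cdot|$ for the Euclidean norm. By \eqref{eq.lip} and Fubini's theorem,
\[
|e_j(t)|\leq\frac2K\sum_ir_i\int_0^t\frac{\PP(\tau_{ij}\xi>v)}{\tau_{ij}}\,|\dot\mu(t-v)|\,dv+\varepsilon_0\sum_i\PP(\tau_{ij}\xi>t).
\]
Each convolution kernel has integral one. The last sum is bounded and integrable, hence square integrable. Let $\|\cdot\|_t$ be the $L^2$ norm on $[0,t]$. Young's inequality and $R\leq n\kappa$ give
\[
\|e\|_t\leq\frac{2\sqrt n\,R}{K}\|\dot\mu\|_t+A\varepsilon_0\leq\frac12\|\dot\mu\|_t+A\varepsilon_0,
\]
where $A$ depends on the instance but not on $t$ or the initial state. Integrating \eqref{eq.Ddot} and using $c_j\geq1$, we find
\begin{equation}\label{eq.energy}
D(\mu(t))-D(\mu(0))\geq\frac12\|\dot\mu\|_t^2-A\varepsilon_0\|\dot\mu\|_t\geq\frac14\|\dot\mu\|_t^2-A^2\varepsilon_0^2 .
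\end{equation}
Therefore $\mu$ is bounded, and $\dot\mu$ and $e$ belong to $L^2[0,\infty)$.

Take any sequence $t_k\to\infty$ along which $\mu(t_k)$ has a limit $\tilde\mu$. As $\dot\mu\in L^2$, the functions $\mu(t_k+\cdot)$ tend to $\tilde\mu$ uniformly on bounded intervals. Variation of constants in \eqref{eq.linear}, together with $e\in L^2$, gives
\[
q_j(t_k)\to\tilde q_j:=\sum_ir_i\delta_j(\tau^i,\tilde\mu)+c_j\tilde\mu_j .
\]
By continuity, $\tilde\mu$ is the delay vector of $\tilde q$, so $\tilde q$ is an equilibrium. The equilibrium is unique, and hence the whole trajectory converges to it. Its cost is then bounded by Proposition~\ref{prop.quadeq}.

If the initial state is close to equilibrium, then $\varepsilon_0$ is small, and \eqref{eq.energy} keeps $D(\mu(t))$ close to its maximum for all $t$. So $\mu$ and the rates remain uniformly close to their equilibrium values, and $e$ is uniformly small. By \eqref{eq.linear}, $q$ also remains close to equilibrium. \qed

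\section{Proof of Theorem~\ref{teo.threshold}}\label{app.threshold}

If $R<1$, then eventually $\mu=0$ and all tasks stay home, so $J=J^*$. Assume from now on that $R\geq1$. Then
\[
J^*\geq1,\qquad R\leq2\kappa,\qquad c_1+c_2-R\geq2\eta .
\]
Tasks sent away from home are called \emph{diverted}. Statements about derivatives hold almost everywhere, and all constants depend only on $\kappa$ and $\eta$.

\paragraph{Preliminary bounds.}
For tasks that stay home, both the population in setup and the setup cost are at most $\sum_ir_i\min_j\tau_{ij}\leq J^*$.

Let $R_j^\md$ and $R_j^\lo$ be the total rates of the medium and long types with home $j$. The optimal allocation keeps at most $c_j$ at pool $j$, so
\begin{equation}\label{eq.excess}
R_j^\md+R_j^\lo\leq c_j+J^*/\theta,\qquad R_j^\lo\leq c_j+J^*/\theta^2 .
\end{equation}
Denote by $k$ the pool other than $j$, and let $\omega=\min(1,J^*/\theta^2)$. We claim that
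\begin{equation}\label{eq.drain}
\mu_j-\mu_k\geq H+2G\theta J^*\quad\Longrightarrow\quad\sum_ix_{ij}\leq c_j-\omega .
\end{equation}
Indeed, in this situation only long types with home $j$ are sent to pool $j$. With $f=J^*/\theta^2$, their rate there is at most $(c_j+f)[1-2f]^+\leq\max(0,c_j-f)\leq c_j-\omega$.

Let $\bar q=\limsup_{t\to\infty}(q_1+q_2)$, and suppose that it is finite. By \eqref{eq.threshold}, the total rate of diverted long tasks has upper limit at most $R\bar q/(GT)$. By Fatou's lemma, the same holds for the rate at which they finish setup. Likewise, their setup cost and their population in setup have upper limits at most
\begin{equation}\label{eq.long}
R\bar q/G\leq\bar q/(12\kappa).
\end{equation}

\paragraph{A potential.}
Let $B\geq1$, and let $v_1,v_2$ be Lipschitz functions such that, for all large $t$,
\begin{equation}\label{eq.v}
q_j\leq v_j\leq c_j\mu_j+B .
\end{equation}
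Define
\[
W=\max\big\{0,\ v_1-4\kappa B,\ v_2-4\kappa B,\ v_1+v_2-(4\kappa+2)B\big\}.
\]
Label the four entries by $\emptyset$, $\{1\}$, $\{2\}$ and $\{1,2\}$. Let $S(t)$ be the label of the first maximizing entry; $\dot W$ is the derivative of that entry. For large $t$:
\begin{itemize}
\item[(P1)] $q_1+q_2\leq W+6\kappa B$.
\item[(P2)] If $j\notin S$, then $\mu_j\leq4\kappa B$. If $j\in S$, then $\mu_j>0$.
\item[(P3)] If $S=\{j\}$, then $\mu_j-\mu_k\geq B+W/\kappa$.
\end{itemize}
Property (P1) follows from the last entry. If $S=\emptyset$, then $v_1,v_2\leq4\kappa B$. If $S=\{1,2\}$, then $v_1,v_2\geq2B$. If $S=\{j\}$, then $\mu_k\leq v_k\leq2B$ and $\mu_j\geq(v_j-B)/\kappa\geq3B+W/\kappa$. With \eqref{eq.v}, these facts give (P2) and (P3).

Set $W_0=\kappa(H+2G\theta J^*)\leq C\theta J^*$. By (P3), the implication \eqref{eq.drain} applies whenever $S=\{j\}$ and $W\geq W_0$.

\paragraph{Step 1: a coarse bound.}
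Take $v_j=q_j+\sum_iz_{ij}$, so that $\dot v_j=\sum_ix_{ij}-\min(q_j,c_j)$. Suppose that $W\geq W_0$. Then $\dot W\leq-2\eta$ if $S=\{1,2\}$, and $\dot W\leq-\omega$ if $S$ is a singleton. So eventually $W\leq W_0$, and
\[
\bar q\leq W_0+6\kappa B
\]
for every $B$ that satisfies \eqref{eq.v}. The choice $B=\kappa+RT$ shows that $\bar q$ is finite. By \eqref{eq.long}, we may then choose $B=1+\kappa+J^*+R\theta^2+\bar q/(12\kappa)$. This gives
\begin{equation}\label{eq.coarse}
\bar q\leq C(\theta^2+\theta J^*),\qquad J\leq\bar q+J^*+R\theta^2+\frac{\bar q}{12\kappa}\leq C(\theta^2+\theta J^*).
\end{equation}
The theorem follows if $J^*\geq\varepsilon\theta$, for any fixed $\varepsilon=\varepsilon(\kappa,\eta)>0$.

\paragraph{Step 2: the rate of diverted medium tasks.}
Assume that $J^*<\varepsilon\theta$, where $\varepsilon\leq\eta/8$. Then $1/\theta<\varepsilon$, and \eqref{eq.coarse} gives $R\bar q/(GT)\leq C\varepsilon$. Fix $\varepsilon$ so small that diverted long tasks eventually finish setup at a total rate of at most $\eta/4$. Since the total slack is at least $2\eta$, we can number the pools so that
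\begin{equation}\label{eq.slack}
R_2^\md+R_2^\lo\leq c_2-\eta .
\end{equation}

Now let $v_j$ be $q_j$ plus the tasks in setup for pool $j$ that are short or have home $j$. As $\kappa+J^*+R\theta\leq4\kappa\theta$, condition \eqref{eq.v} holds with $B=4\kappa\theta$. For this choice, $4\kappa B=H$.

Consider the diverted medium and long tasks with home $j$. Let $y_j$ be their dispatch rate, $\hat y_j$ the rate at which they finish setup, and $Z_j$ their population in setup, so that $\dot Z_j=y_j-\hat y_j$. A superscript $\md$ or $\lo$ restricts these quantities to medium or long types. By (P2), $y_j=0$ if $j\notin S$. By (P3), all short tasks are sent to pool $k$ if $S=\{j\}$. Therefore
\[
\dot W=\begin{cases}
0 & \text{if } S=\emptyset,\\
R_j^\md+R_j^\lo-c_j-y_j+\hat y_k & \text{if } S=\{j\},\\
R-c_1-c_2-y_1-y_2+\hat y_1+\hat y_2 & \text{if } S=\{1,2\}.
\end{cases}
\]

Let $\gamma=\min\{1,\eta/(4R_1^\md)\}$, with $\gamma=1$ if $R_1^\md=0$. Note that $\gamma\geq\gamma_0:=\eta/(8\kappa)$. Define
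\[
\Psi=W+Z_2+(1-\gamma)Z_1^\md ,
\]
which is nonnegative, and bounded by Step 1. For large $t$ we have $\gamma\hat y_1^\md+\hat y_1^\lo\leq\eta/2$. Together with \eqref{eq.slack}, this gives
\begin{equation}\label{eq.psidot}
\dot\Psi\leq\begin{cases}
0 & \text{if } S=\emptyset,\\
R_1^\md+R_1^\lo-c_1-\gamma y_1^\md-y_1^\lo & \text{if } S=\{1\},\\
-\eta/2 & \text{if } 2\in S.
\end{cases}
\end{equation}
Write $y^\md=y_1^\md+y_2^\md$. Using \eqref{eq.excess} and $\gamma_0R\leq\eta/4$, in all three cases
\begin{equation}\label{eq.dissip}
\dot\Psi\leq J^*/\theta-\gamma_0y^\md .
\end{equation}
Since $\Psi$ is bounded, the long-run average of $y^\md$ is at most $J^*/(\gamma_0\theta)$. So diverted medium tasks contribute at most $\theta J^*/\gamma_0$ to the setup cost.

\paragraph{Step 3: the backlog.}
When $W\geq W_0$, the function $\Psi$ decreases at a rate bounded away from zero. For $2\in S$, this is part of \eqref{eq.psidot}. For $S=\{1\}$, we have $y_1^\md=R_1^\md$. If $\gamma=1$, then $\dot\Psi\leq-\omega$ by \eqref{eq.drain}. If $\gamma<1$, then $\dot\Psi\leq J^*/\theta-\eta/4\leq-\eta/8$.

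It follows that $W\leq W_0$ at arbitrarily large times, and that $\bar\Psi=\limsup_{t\to\infty}\Psi$ is approached along a sequence $t_\nu\to\infty$ with $W(t_\nu)\leq W_0$. For each fixed $h>0$, integration of \eqref{eq.dissip} gives
\[
\limsup_{\nu\to\infty}\ \gamma_0\int_{t_\nu-h}^{t_\nu}y^\md\,dt\leq\frac{hJ^*}{\theta}+\limsup_{\nu\to\infty}\big[\Psi(t_\nu-h)-\Psi(t_\nu)\big]\leq\frac{hJ^*}{\theta}.
\]
Medium setup times are at most $\theta^2$, so
\[
Z_1^\md(t)+Z_2^\md(t)\leq\E\int_{t-\theta^2\xi}^ty^\md\,dt' .
\]
The integral is at most $R\theta^2\xi$, which has finite mean. Fatou's lemma, with $h=\theta^2\xi$, therefore bounds the upper limit of the left-hand side along $t_\nu$ by $\theta J^*/\gamma_0$. With (P1) and \eqref{eq.long}, we conclude that
\[
\bar q\leq\bar\Psi+6\kappa B\leq W_0+\frac{\theta J^*}{\gamma_0}+\frac{\bar q}{12\kappa}+24\kappa^2\theta .
\]
Hence $\bar q\leq C\theta J^*$. Adding the setup costs of the tasks that stay home and of the diverted short, medium and long tasks,
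\[
J\leq\bar q+J^*+R\theta+\frac{\theta J^*}{\gamma_0}+\frac{\bar q}{12\kappa}\leq C\theta J^* .
\]
This completes the proof. \qed

\end{appendices}

\end{document}
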